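# On mean squared error and minimax efficiency of the smooth direct kernel estimator of density ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motoyama and Maesono (2018) estimated a density ratio $f(x_0)/g(x_0)$ by inserting a kernel distribution estimator into the direct estimator of Ćwik and Mielniczuk (1989). We study this estimator for arbitrary sample sizes $m,n$ and two bandwidths $h,b\to0$. The densities need only be bounded, and continuous and positive at $x_0$. For a class of nonnegative kernels containing the Epanechnikov and biweight kernels, consistency and asymptotic normality are each equivalent to $mh\to\infty$ and $n(h+b)\to\infty$. On this whole range we obtain a Berry–Esseen bound and the asymptotic mean squared error. The latter corrects the published variance and contains an additional term, which can diverge. We then consider local classes in which the ratio has smoothness $\beta\ge1$ and $g$ has smoothness $\gamma\ne\beta$. We find the asymptotically smallest maximum risk of the estimator, constant included, and prove that no estimator can lower it by more than 20 percent, whatever the behavior of $m/n$.

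## 1. Introduction

Suppose that we observe a random sample $X_1,\dots,X_m$ from a distribution $F$ with density $f$, and an independent random sample $Y_1,\dots,Y_n$ from $G$ with density $g$. The quantity of interest is $\rho=f(x_0)/g(x_0)$ at a given point $x_0$. It appears in discriminant analysis and in the comparison of two populations.

Write $F_m$ and $G_n$ for the empirical distribution functions. For kernels $K,L$ and bandwidths $h>0$, $b\ge0$, put

$$\widehat G(x)=\int G_n(x-bv)L(v)\,dv,\qquad \widehat\rho=\frac1{mh}\sum_{i=1}^mK\left(\frac{\widehat G(x_0)-\widehat G(X_i)}{h}\right).\tag{1}$$

The choice $b=0$ gives the direct estimator of Ćwik and Mielniczuk (1989). Its uniform convergence was studied by Gijbels and Mielniczuk (1995), and its mean squared error by Chen et al. (2009). Igarashi (2020) gave a beta kernel version and Okuno (2023) a multivariate one. A separate bandwidth for the distribution function appears in Molanes-López and Cao (2008), who treated the integrated error of relative density estimators.

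Motoyama and Maesono (2018) considered (1) with $m=n$, $L=K$ and $b=h$. Assuming four derivatives of the kernel and of the relative density, they stated a mean squared error expansion for $h$ of order $n^{-d}$, $1/6\le d\le1/4$. They also stated a central limit theorem for $h=n^{-1/5}$.

The strongest pointwise theory known to us is that of Holzmann and Meister (2026), for a local polynomial estimator. In dimension one it attains the minimax rate $\min(m,n)^{-2\beta/(2\beta+1)}$ over Hölder classes of ratios, and it is asymptotically normal when $\min(m,n)h\to\infty$. Their risk bounds hold up to unspecified constants and do not exploit smoothness of $g$. They also cover several dimensions, boundary points and discontinuous $g$, which we do not.

Section 2 determines for which bandwidths (1) is consistent, and gives its mean squared error and a Berry–Esseen bound for all of them. Section 3 compares (1) with all other estimators at the level of constants. The longer proofs are collected in Section 4.

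## 2. Mean squared error and central limit theorem

All limits are taken as $m,n\to\infty$ and $h,b\to0$, with $b=0$ allowed. We write

$$\ell=h+b,\qquad M=mh,\qquad N=n\ell,\qquad \|K\|^2=\int K^2,\qquad \mu_2(K)=\int v^2K(v)\,dv,$$

and $L_b=b^{-1}L(\cdot/b)$. We use the following conditions.

**(A1)** $K$ and $L$ are even, vanish outside $(-1,1)$ and have integral one. $K$ is absolutely continuous on $\mathbf R$, and $K'$ and $L$ have bounded variation.

**(A2)** $f$ and $g$ are bounded, and are continuous and positive at $x_0$.

**(A3)** $K\ge0$, $K(0)>0$, and $L(v)\ge c(1-|v|)^{s_0}$ on $(-1,1)$ for some $c>0$, $s_0\ge0$.

The letters $c,C$ denote positive constants free of $m,n,h,b$. In Theorems 2.1, 2.2(ii) and 2.3(i), all estimates are uniform over pairs $(f,g)$ satisfying (A2) with common bounds and a common modulus of continuity at $x_0$.

The estimator depends on $\widehat G$ only through its increments, so we begin with these. Let

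$$\widehat H(x)=\widehat G(x)-\widehat G(x_0),\qquad H=E\widehat H,\qquad Z(t)=\sup_x\frac{|\widehat H(x)-H(x)|}{\max\{t,\min(|x-x_0|,1)\}}.$$

The following is a smoothed form of the oscillation bounds for empirical processes (Stute (1982)). Gijbels and Mielniczuk (1995) applied such bounds to the case $b=0$.

**THEOREM 2.1.** *Assume (A1) and (A2). For $0<t\le1$, $0\le b\le1$ and $z>0$,*

$$P\{Z(t)>z\}\le C\exp\{-cn(t+b)\min(z,z^2)\}.$$

*Consequently $EZ(t)^p\le C_p\{n(t+b)\}^{-p/2}$ for $p\ge1$, provided that $n(t+b)\ge1$.*

PROOF. Put $U(y)=(G_n-G)(y)-(G_n-G)(x_0)$ and $\omega(s)=\sup_{|y-x_0|\le s}|U(y)|$. For $b>0$,

$$\widehat H(x)-H(x)=\int U(y)\{L_b(x-y)-L_b(x_0-y)\}\,dy.$$

If $|x-x_0|\le s$, the function in braces has $L^1$ norm at most $C\min(1,s/b)$. Hence $|\widehat H(x)-H(x)|\le Cs\,\omega(s+b)/(s+b)$, which is also true for $b=0$. It follows that

$$Z(t)\le C\sup_{j\ge0}\frac{\omega(s_j')}{s_j'}+C\omega(\infty),\qquad s_j'=2^j(t+b).$$

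Let $\nu$ be the number of $Y_j$ in $[x_0-s,x_0+s]$, so that $E\nu\le Cns$. Let $D_\nu$ be the Kolmogorov distance between their empirical law and their conditional law. Then $n\omega(s)\le2\nu D_\nu+|\nu-E\nu|$.

Apply Bernstein's inequality to $\nu$. On the event $\nu\le Cns(1+z)$, apply the inequality $P(D_\nu>y\mid\nu)\le2e^{-2\nu y^2}$ of Massart (1990). This gives

$$P\{\omega(s)>sz\}\le4\exp\{-cns\min(z,z^2)\}.$$

Massart's inequality also gives $P\{\omega(\infty)>z\}\le2e^{-nz^2/2}$. Summing over $j$ proves the tail bound, since that bound is trivial when its exponent is bounded. Integration gives the moments. ∎

Define

$$\theta=\frac1h\int K\left(\frac{H(x)}h\right)f(x)\,dx,\qquad \lambda=\frac{b\,g(x_0)}h,\qquad Q(\lambda)=\int\left\{\int K(v-\lambda s)L(s)\,ds\right\}^2dv,$$

$$V=\frac{\rho\|K\|^2}{mh}+\frac{\rho^2Q(\lambda)}{nh},\qquad \Gamma=\frac{6\rho^2K(0)^2}{(nh)^2}\{1-G(x_0+b)+G(x_0-b)\}^n .$$

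Let $r=(f/g)\circ G^{-1}$ be the relative density. When the derivatives exist, put

$$B=\frac{\mu_2(K)}2r''(G(x_0))h^2-\frac{\mu_2(L)}2\frac{\rho g''(x_0)}{g(x_0)}b^2.$$

Our bandwidth condition is

$$mh\to\infty\quad\text{and}\quad n(h+b)\to\infty.\tag{2}$$

**THEOREM 2.2.** *Assume (A1), (A2) and (2). Then $\theta\to\rho$ and $V\asymp M^{-1}+N^{-1}$. If $r$ and $g$ are twice continuously differentiable near $G(x_0)$ and $x_0$, then $\theta-\rho=B+o(\ell^2)$.*

*(i) Under (A3), with no further condition on the bandwidths or the densities,*

$$E(\widehat\rho-\rho)^2=\{(\theta-\rho)^2+V+\Gamma\}\{1+o(1)\}.\tag{3}$$

*(ii) If $nh\ge1$, then (3) holds with $\Gamma$ omitted, and (A3) is not needed.*

*(iii) Let $nh\ge1$, and let $K'$ be absolutely continuous with $K''$ of bounded variation. If $r$ and $g$ have bounded fourth derivatives near $G(x_0)$ and $x_0$, then*

$$E(\widehat\rho-\rho)^2=B^2+V-\rho^2\left(\frac1m+\frac1n\right)+O\left\{\ell^6+\left(\ell^2+\frac1N\right)V\right\}.\tag{4}$$

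The proof is in Section 4.

When $m=n$ and $b=O(h)$, the remainder in (4) is $O\{h^6+h/n+(nh)^{-2}\}$. Thus (4) identifies the term of order $1/n$ for $n^{-1/2}\ll h\ll n^{-1/6}$. In Chen et al. (2009) and in Motoyama and Maesono (2018), this order lies inside the remainder.

For $m=n$, $L=K$ and $b=h$, Theorems 2.2 and 2.3 of Motoyama and Maesono (2018) have $\|K\|^2/g(x_0)$ where we have $Q(g(x_0))$. If $K\ge0$, its Fourier transform has modulus less than one away from the origin. Plancherel's identity then gives

$$Q(\lambda)<\|K\|^2\min(1,1/\lambda)\qquad(\lambda>0).$$

So for nonnegative kernels the published variance is too large whenever $f(x_0)>0$. The discrepancy arises in their evaluation of $Var[J_{23}]$. There the shift $\{G^{-1}(G(x_0)-uh)-x_0\}/h$ is dropped from the argument of $K$, although it tends to $-u/g(x_0)$.

**Example** Let $K=L$ be the biweight kernel.

(a) Take $f=g$ standard normal, $m=n$, $h=n^{-1/5}$ and $x_0=1$, so that $B=0$. The limit of $n^{4/5}E(\widehat\rho-\rho)^2$ is $2\|K\|^2$ for $b=0$. For $b=h$ it is the smaller number $\|K\|^2+Q(g(1))$. This reverses the ordering obtained by Motoyama and Maesono (2018).

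(b) Take any pair satisfying (A2), with $m=n^3$, $h=n^{-2}$ and $b=s\log n/n$. Condition (2) holds for every $s>0$, while $\Gamma=n^{2-2sg(x_0)+o(1)}$. The mean squared error therefore tends to zero if $sg(x_0)>1$ and to infinity if $sg(x_0)<1$. The term $\Gamma$ comes from samples with no $Y_j$ within distance $b$ of $x_0$.

The normal approximation is not affected by such samples.

**THEOREM 2.3.** *Assume (A1) and (A2).*

*(i) The constant $\sigma^2$ defined in (12) satisfies $\sigma^2/V\to1$, and for all small $\ell$,*

$$\sup_z\left|P\left(\frac{\widehat\rho-\theta}\sigma\le z\right)-\Phi(z)\right|\le C\left\{\frac1{\sqrt{mh}}+\frac1{\sqrt{n(h+b)}}\right\}.$$

*(ii) Under (A3), the following are equivalent:*

- *condition (2) holds;*
- *$\widehat\rho\to\rho$ in probability;*
- *$(\widehat\rho-a_n)/s_n\xrightarrow{L}N(0,1)$ for some constants $a_n$ and $s_n>0$.*

The proof is in Section 4.

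## 3. Comparison of estimators

We compare estimators by their maximum mean squared error over classes of the type used by Sacks and Ylvisaker (1981) for a single density.

Fix $\beta\ge1$ and $\gamma>0$ with $\gamma\ne\beta$. Fix positive constants $A_1,A_2,\rho_0,g_0$, and take $C_0>\max(g_0,\rho_0g_0)$ and $0<a_0<1/(4C_0)$. Let $\mathcal P$ consist of the pairs of densities bounded by $C_0$ with the following properties:

- $|\rho-\rho_0|+|g(x_0)-g_0|\le1/\log\min(m,n)$.
- $g(x)\ge g_0/2$ for $|x-x_0|\le a_0$.
- There are polynomials $P_1,P_2$ of degrees less than $\beta,\gamma$ such that, for $|x-x_0|\le a_0$ and $u=G(x)-G(x_0)$,

$$\left|\frac{f(x)}{g(x)}-P_1(u)\right|\le A_1|u|^\beta,\qquad |g(x)-P_2(x-x_0)|\le A_2|x-x_0|^\gamma.\tag{5}$$

We use the kernels of Sacks and Ylvisaker, whose construction is recalled in Section 4. For $\alpha\ge1$ there is an even polynomial $P$ of degree less than $\alpha$, with $P(0)>0$, such that

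$$\phi_\alpha(v)=\operatorname{sgn}(P(v))\,(|P(v)|-|v|^\alpha)_+\tag{6}$$

vanishes outside $(-1,1)$ and $\int v^j\phi_\alpha=0$ for integers $1\le j<\alpha$. Put $K_\alpha=\phi_\alpha/\int\phi_\alpha$ and $\nu_\alpha=\int|v|^\alpha|K_\alpha|$. For $\alpha=2$ one can take the Epanechnikov kernel. Define

$$\Psi_0=\min_{h>0}\left\{(A_1\nu_\beta h^\beta)^2+\left(\frac{\rho_0}m+\frac{\rho_0^2}n\right)\frac{\|K_\beta\|^2}h\right\},$$

$$\Psi_1=\min_{h,b>0}\left\{\left(A_1\nu_\beta h^\beta+\frac{\rho_0}{g_0}A_2\nu_\gamma b^\gamma\right)^2+\frac{\rho_0\|K_\beta\|^2}{mh}+\frac{\rho_0^2\|K_\gamma\|^2}{g_0nb}\right\}\qquad(\gamma>\beta).$$

Let $\Psi=\Psi_0$ if $\gamma<\beta$ and $\Psi=\Psi_1$ if $\gamma>\beta$. Let $h_*,b_*$ be minimizing values, with $b_*=0$ in the first case.

**THEOREM 3.1.** *Let $m,n\to\infty$ in any manner.*

*(i) Take $K=K_\beta$, $h=\max(h_*,1/n)$, $b=b_*$, and $L=K_\gamma$ if $b_*>0$. Then*

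$$\sup_{\mathcal P}E(\widehat\rho-\rho)^2=\Psi\{1+o(1)\}.$$

*(ii) For any kernels satisfying (A1) and any bandwidths $h,b\to0$ satisfying (2), the maximum risk is at least $\Psi\{1+o(1)\}$. If $b=0$, it is at least $\Psi_0\{1+o(1)\}$, whatever the value of $\gamma$.*

*(iii) With the infimum taken over all estimators,*

$$\inf_{\widetilde\rho}\sup_{\mathcal P}E(\widetilde\rho-\rho)^2\ge\frac45\Psi\{1+o(1)\}.$$

The proof is in Section 4. It uses the method of hardest one-dimensional subfamilies of Donoho and Liu (1991), which Fan (1993) applied to regression. Here the subfamily must perturb both densities, on two separate scales when $\gamma>\beta$.

The theorem shows when smoothing $G_n$ is worthwhile. If $\gamma<\beta$, it gives no first-order gain. If $\gamma>\beta$ and $m/n\to\tau\in(0,\infty)$, it multiplies the best maximum risk by

$$\lim\Psi_1/\Psi_0=(1+\rho_0\tau)^{-2\beta/(2\beta+1)}<1.$$

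If $\gamma>\beta$ and $m/n\to\infty$, then

$$\Psi_1\asymp m^{-2\beta/(2\beta+1)}+n^{-2\gamma/(2\gamma+1)}$$

is of smaller order than the rate that Holzmann and Meister (2026) obtain without smoothness of $g$. This rate is the one to be expected from separate estimators of $f$ and $g$, and the main content of the theorem lies in the constants.

The bandwidths in (i) depend on the parameters of $\mathcal P$. We do not treat data-driven choices or the case $\gamma=\beta$, and we do not locate the minimax risk within the range from $4\Psi/5$ to $\Psi$.

## 4. Appendix

Throughout, $x_0=0$ and $\ell$ is small.

### Preliminaries

*Localization.* Put $g_b(x)=\int g(x-bv)L(v)\,dv$, so that $H'=g_b$ almost everywhere. By (A2) there is $a>0$ such that $f$, $g$ and $g_b$ lie between positive constants on $[-2a,2a]$. Also $|H(x)-G(x)+G(0)|\le Cb$ for all $x$. Hence $|H(x)|\ge\kappa\min(|x|,1)$ for a constant $0<\kappa\le\min\{1,g(0)\}$. Set

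$$A=2/\kappa,\qquad I=[-Ah,Ah],\qquad S=\{x:|\widehat H(x)|<h\},\qquad \mathcal E=\{Z(Ah)\le\kappa/2\}.$$

Only the $X_i$ in $S$ contribute to $\widehat\rho$. If $Ah\le t\le1$ and $Z(t)\le\kappa/2$, then $S\subset[-t,t]$. Since $f$ is bounded and $F(S)\le1$, Theorem 2.1 gives

$$P(\mathcal E^c)\le Ce^{-cN},\qquad P\{F(S)>Ct\}\le Ce^{-cn(t+b)}\quad(t\ge Ah).\tag{7}$$

In the rest of these preliminaries let $M,N\ge1$. Let $\rho^*$ be the sum (1) restricted to $X_i\in I$. It equals $\widehat\rho$ on $\mathcal E$, and always $|\widehat\rho-\rho^*|\le CF_m(S)/h$. Integrating (7) gives $E[F(S)^2;\mathcal E^c]\le C(h+1/n)^2e^{-cN}$. Since $E[F_m(S)^2\mid Y]\le F(S)^2+F(S)/m$, we obtain

$$E(\widehat\rho-\rho^*)^2\le C\{1+(nh)^{-1}\}^2e^{-cN}.\tag{8}$$

*Linearization.* On $I$ put $u=H/h$ and $\epsilon=(\widehat H-H)/h=\sum_j\xi_j$, where $\xi_j$ is the centered contribution of $Y_j$. Put $\epsilon_j=\epsilon-\xi_j$. For these functions, a star denotes the supremum of the absolute value over $I$.

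On $I$, the contribution of $Y_j$ to $n\widehat H$ is bounded by $Ch/\ell$, and it vanishes if $|Y_j|>A\ell$. Together with Theorem 2.1 this yields

$$\xi_j^*\le C/N,\qquad E\xi_j^*\le C/n,\qquad E(\epsilon^*)^p+E(\epsilon_j^*)^p\le C_pN^{-p/2}.\tag{9}$$

Let $\mu$ be the measure $h^{-1}f(x)\,dx$ on $I$. Its mass is bounded, and its image under $u$ has a bounded density. If $\varphi'$ has bounded variation, Fubini's theorem therefore gives

$$\int\sup_{|s|\le\delta}|\varphi'(u+s)-\varphi'(u)|\,d\mu\le C\delta,\qquad \int|\varphi(u+\epsilon)-\varphi(u)-\varphi'(u)\epsilon|\,d\mu\le C(\epsilon^*)^2.\tag{10}$$

Let $k=h^{-1}K(H/h)$, which vanishes outside $I$, and let $T=E[\rho^*\mid Y]=\int K(u+\epsilon)\,d\mu$. Then

$$\rho^*-\theta=\sum_i\zeta_i+\sum_j\eta_j+R_1+R_2,\tag{11}$$

where

$$\zeta_i=\frac{k(X_i)-\theta}m,\qquad \eta_j=\int K'(u)\xi_j\,d\mu,\qquad R_1=T-\theta-\sum_j\eta_j,$$

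$$R_2=\frac1h\int_I\{K(u+\epsilon)-K(u)\}\,d(F_m-F).$$

By (9) and (10), $ER_1^2\le C/N^2$. Conditioning on the $Y_j$ gives $ER_2^2\le C/(MN)$. Define

$$\sigma^2=\sigma_X^2+\sigma_Y^2,\qquad \sigma_X^2=mE\zeta_1^2,\qquad \sigma_Y^2=nE\eta_1^2.\tag{12}$$

We have $Var[\rho^*\mid Y]=M^{-1}\int K^2(u+\epsilon)\,d\mu-T^2/m$. By (10) with $\varphi=K^2$, its expectation is $\sigma_X^2+O(1/(MN))$. Therefore

$$E\rho^*=\theta+O\left(\frac1N\right),\qquad Var[\rho^*]=\sigma^2+2\sum_jE\eta_jR_1+O\left(\frac1{N^2}+\frac1{MN}\right).\tag{13}$$

The sum in (13) is $O(N^{-3/2})$ by the Cauchy–Schwarz inequality.

*The variance.* Put $w=f/g_b$ on $I$, and

$$q(z)=-\int_z^\infty k'w\quad(z>0),\qquad q(z)=\int_{-\infty}^zk'w\quad(z<0).$$

Fubini's theorem shows that $\eta_j=-n^{-1}\{\psi(Y_j)-E\psi(Y_j)\}$, where $\psi=q*L_b$. For $b=0$, convolution with $L_b$ is read as the identity.

Let $k_0(x)=h^{-1}K(g(0)x/h)$. Uniformly on $I$ we have $w\to\rho$ and $k'=O(h^{-2})$, and so

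$$k=k_0+o(1/h),\qquad q=\rho k_0+o(1/h).$$

If a function is supported in $I$ and bounded by $D$, its convolution with $L_b$ is supported in $[-A\ell,A\ell]$ and bounded by $CDh/\ell$. Hence $\psi=\rho k_0*L_b+o(1/\ell)$ on that interval, and $E\psi(Y_1)=O(1)$.

A change of variables gives

$$f(0)\int k_0^2=\frac{\rho\|K\|^2}h,\qquad g(0)\int(k_0*L_b)^2=\frac{Q(\lambda)}h.$$

The Cauchy–Schwarz and Young inequalities give $\{2(1+\lambda)\}^{-1}\le Q(\lambda)\le C/(1+\lambda)$. Thus $\sigma^2/V\to1$ and $V\asymp M^{-1}+N^{-1}$.

*The bias.* Put $\chi=g/g_b-1$. For $|v|\le1$, let $x_v\in I$ solve $H(x_v)=hv$. Then

$$\theta=\int K(v)\,r(G(x_v))\{1+\chi(x_v)\}\,dv,\qquad G(x_v)-G(0)=h\int_0^v\{1+\chi(x_s)\}\,ds.\tag{14}$$

Continuity gives $\theta\to\rho$. With two continuous derivatives, $\chi=c_0b^2+o(b^2)$ on $I$, where $c_0=-\mu_2(L)g''(0)/\{2g(0)\}$. Taylor's formula in (14) then gives $\theta-\rho=B+o(\ell^2)$.

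### Proof of Theorem 2.2

By (13),

$$E(\rho^*-\rho)^2=\{(\theta-\rho)^2+V\}\{1+o(1)\}.\tag{15}$$

Together with (8), this proves (ii).

*Part (i).* Fix a small $\delta>0$. By passing to subsequences, we may treat the cases $nh\ge e^{-\delta N}$ and $nh<e^{-\delta N}$ separately.

In the first case the right side of (8) is $o(1/N)$. So is $\Gamma$: it is $O(N^{-2})$ if $b\le h$, and $O(e^{(2\delta-c)N})$ if $b>h$. Hence (15) gives (3).

In the second case $nb/N\to1$. Let $\widetilde T=E[\widehat\rho\mid Y]$. Then $E[(\widehat\rho-\rho)^2\mid Y]=\widetilde T^2+O(\widetilde T+1)$, whereas $E[(\rho^*-\rho)^2\mid Y]\le C$. In view of (7), (15) and $\widetilde T\le\widetilde T^2/N+N$, it suffices to prove

$$E[\widetilde T^2;\mathcal E^c]=\Gamma\{1+o(1)\}+O(e^{-cN}).\tag{16}$$

Put $\tau=b/N^2$. By (A3), $\widehat G$ is nondecreasing. Its slope is at least $c_N=cN^{-2s_0-1}$ at almost every point within distance $b-\tau$ of some $Y_j$. Eventually $\tau c_N>h$.

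Let $\mathcal V$ be the event that no $Y_j$ lies in $[-b+2\tau,b-2\tau]$. Since $n\tau\to0$,

$$P(\mathcal V)=\{1-G(b)+G(-b)\}^n\{1+o(1)\}=O(e^{-cN}).$$

Outside $\mathcal V$, the slope on $[-\tau,\tau]$ is at least $c_N$. Hence $S\subset[-h/c_N,h/c_N]$ and $\widetilde T\le C/c_N$. On $\mathcal E$ we have $\widetilde T\le C$. The left side of (16) therefore equals $E[\widetilde T^2;\mathcal V]+O(e^{-cN})$.

On $\mathcal V$, let the nearest observations on the two sides be $\pm(b-2\tau+D_\pm)$, with $D_\pm=\infty$ if there is none. Conditionally on $\mathcal V$, the variables $ng(0)D_\pm$ converge jointly to independent standard exponential variables $E_\pm$. Moreover $P(D_\pm>t\mid\mathcal V)\le e^{-cnt}$ for $t\le a$.

The slope bound applies on $[D_+,D_++\tau]$ and on $[-D_--\tau,-D_-]$, so $S\subset[-D_--\tau,D_++\tau]$. If both $D_\pm>2\tau$, then $\widehat H=0$ on $[-D_-+2\tau,D_+-2\tau]$. Thus, conditionally on $\mathcal V$,

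$$nh\widetilde T\xrightarrow{L}\rho K(0)(E_++E_-).$$

The bound $nh\widetilde T\le Cn\{\min(D_+,a)+\min(D_-,a)+\tau\}$ makes the squares uniformly integrable. Since $E(E_++E_-)^2=6$, (16) follows.

*Part (iii).* We sharpen three of the estimates above.

First consider the sum in (13). The variable $T_j=\int K(u+\epsilon_j)\,d\mu$ is independent of $Y_j$, and $K'$ is now Lipschitz. Hence

$$E\eta_jT=E\eta_j(T-T_j)=\int E[\eta_j\xi_j]\,E[K'(u+\epsilon_j)]\,d\mu+O\left(\frac1{nN^2}\right).$$

By (9), $|E\eta_j\xi_j|\le C/(nN)$. By (10) with $\varphi=K'$, and since $E\epsilon_j=0$,

$$\int|EK'(u+\epsilon_j)-K'(u)|\,d\mu\le C/N.$$

So $E\eta_jT=E\eta_j^2+O(n^{-1}N^{-2})$, and the sum in (13) is $O(N^{-2})$.

Next consider $\sigma^2$. On $I$,

$$H(x)=g(0)x+\tfrac12g'(0)x^2+O(h\ell^2),\qquad w(x)=\rho+(f/g)'(0)x+O(\ell^2).$$

The first relation gives $k=k_0+k_1+O(\ell^2/h)$, with $k_1$ odd and bounded. The second, after an integration by parts, gives

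$$q(z)=\rho k(z)+(f/g)'(0)\left\{zk_0(z)+\operatorname{sgn}(z)\int_{|z|}^\infty k_0\right\}+O(\ell^2/h).$$

Hence $\psi=\rho k_0*L_b+\psi_1+O(\ell)$ on $[-A\ell,A\ell]$, with $\psi_1$ odd and bounded. Expand $f$ and $g$ to first order and discard the odd integrands. This yields

$$\int k^2f=\frac{\rho\|K\|^2}h+O\left(\frac{\ell^2}h\right),\qquad \int\psi^2g=\frac{\rho^2Q(\lambda)}h+O(\ell),$$

and both $\int kf$ and $\int\psi g$ equal $\rho+O(\ell^2)$. Therefore $\sigma^2=V-\rho^2(1/m+1/n)+O(\ell^2V)$.

Finally, $\chi(x_v)=b^2(c_0+c_1hv)+O(\ell^4)$ for a constant $c_1$. Consequently $G(x_v)-G(0)=hv(1+c_0b^2)+O(\ell^4)$. In (14), the terms of orders one and three in $(h,b)$ are odd in $v$, so $\theta-\rho=B+O(\ell^4)$.

Inserting these three estimates in (13) and using (8) proves (4). ∎

### Proof of Theorem 2.3

*Part (i).* We may assume $M,N\ge1$. By (7), we may also replace $\widehat\rho$ by $\rho^*$.

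We use Theorem 2.1 of Chen and Shao (2007). Let $W=\sum W_i$, where the $W_i$ are centered functions of separate independent observations and $EW^2=1$. Let $\Xi$ be any statistic, and let $\Xi_i$ not depend on the $i$th observation. Then

$$\sup_z|P(W+\Xi\le z)-\Phi(z)|\le6.1\sum E|W_i|^3+E|W\Xi|+\sum E|W_i(\Xi-\Xi_i)|.$$

Apply this to (11) divided by $\sigma$, and recall that $\sigma\asymp M^{-1/2}+N^{-1/2}$. Since $|\zeta_i|\le C/M$ and $|\eta_j|\le C/N$, the first term is $O(\sigma)$. The bounds on $ER_1^2$ and $ER_2^2$ show that the second is $O(\sigma)$.

For the observation $X_i$, delete the $i$th centered summand of $R_2$, which is bounded by $C\epsilon^*/M$. We have $\sum E|\zeta_i|\le C$, and $\epsilon^*$ is independent of $X_i$. These observations therefore contribute at most $CM^{-1}N^{-1/2}/\sigma^2$ to the third term.

For the observation $Y_j$, replace $\epsilon$ by $\epsilon_j$. By (9) and (10), $R_1$ changes by at most $CN^{-1}(\epsilon_j^*+N^{-1})$, a bound independent of $Y_j$. Given the $Y$ sample, the change in $R_2$ has second moment at most $C/(MN^2)$. Since $\sum E|\eta_j|\le C$, these observations contribute at most $C(N^{-3/2}+M^{-1/2}N^{-1})/\sigma^2$.

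Both contributions are $O(\sigma)$, which proves (i).

*Part (ii).* By (i), condition (2) implies the other two statements.

Conversely, each of those statements yields constants $a_n>0$ with $\widehat\rho/a_n\to1$ in probability. In the case of asymptotic normality, this is because $\widehat\rho\ge0$ forces $a_n/s_n\to\infty$. Suppose that (2) fails. Along a subsequence, one of the following holds:

1. $N\to\infty$ and $M$ is bounded.
2. $N$ and $m/n$ are bounded.
3. $N$ is bounded and $m/n\to\infty$.

By (7), $F(S)=O_P(h)$ in case 1, and $F(S)=O_P(1/n)$ in cases 2 and 3.

In cases 1 and 2 we have $mF(S)=O_P(1)$. Hence $P(\widehat\rho=0)\ge E\{1-F(S)\}^m$ stays away from zero, which is a contradiction.

In case 3, $E[nh\widehat\rho\mid Y]\le CnF(S)=O_P(1)$, so $nha_n$ is bounded. For any fixed $s$, the probability that no $Y_j$ lies within $b+s/n$ of the origin stays away from zero. On that event,

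$$nh\widehat\rho\ge K(0)\,nF_m([-s/n,s/n]),$$

and the right side tends in probability to $2K(0)f(0)s$. A large $s$ gives a contradiction. ∎

### Proof of Theorem 3.1

*The kernels.* Minimize $\int(|P|-|v|^\alpha)_+^2\,dv$ over polynomials of degree less than $\alpha$ with $P(0)=1$. The functional is finite, convex, coercive and invariant under reflection, so it has an even minimizer. The first-order conditions are the required moment conditions.

Replacing $\phi_\alpha(v)$ by $s^{-\alpha}\phi_\alpha(sv)$ preserves the form (6) and adjusts the support. The functions $\pm P-|v|^\alpha$ have finitely many zeros and $\alpha\ge1$, so $\phi_\alpha'$ has bounded variation.

Where $\phi_\alpha\ne0$, it equals $P-\operatorname{sgn}(\phi_\alpha)|v|^\alpha$. The moment conditions then give

$$\int\phi_\alpha^2=P(0)\int\phi_\alpha-\int|v|^\alpha|\phi_\alpha|,\qquad \int\phi_\alpha^2=-2\int v\phi_\alpha\phi_\alpha'=2\alpha\int|v|^\alpha|\phi_\alpha|.$$

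Thus $\int\phi_\alpha>0$, and

$$\phi_\alpha(0)=(2\alpha+1)\nu_\alpha,\qquad \|\phi_\alpha\|\,\|K_\alpha\|=2\alpha\nu_\alpha.\tag{17}$$

Put $z_1=A_1\nu_\beta h_*^\beta$, $z_2=\rho_0A_2\nu_\gamma b_*^\gamma/g_0$ and $z=z_1+z_2$. If $\gamma>\beta$, let $v_1,v_2$ be the two variance terms of $\Psi_1$. If $\gamma<\beta$, let $v_1$ be the variance term of $\Psi_0$, and set $z_2=v_2=0$. Differentiation at the minimum gives

$$v_1=2\beta zz_1,\qquad v_2=2\gamma zz_2,\qquad \Psi=zd,\quad\text{where }d=(2\beta+1)z_1+(2\gamma+1)z_2.\tag{18}$$

*Upper bound.* The polynomials in (5) are bounded on fixed intervals, so their coefficients are bounded. Hence (A2) holds uniformly on $\mathcal P$. Since $\Psi\to0$, Theorem 2.2(ii) applies to the bandwidths in (i).

If $\gamma<\beta$, then $h=h_*$ eventually and $\chi=0$. By (14), $|\theta-\rho|\le z_1$. Also $V=v_1\{1+o(1)\}$, so the maximum risk is at most $\Psi\{1+o(1)\}$.

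Now let $\gamma>\beta$, and put $e=g-P_2$. The kernel $L$ reproduces $P_2$. The $L^1$ bound used in the proof of Theorem 2.1 gives, on $I$,

$$g_b(x)-g(x)=\int e(y)L_b(x-y)\,dy-e(x)=\int eL_b+O(h\ell^{\gamma-1}).$$

Since $\gamma>\beta\ge1$, the remainder is $o(h^\beta+b^\gamma)$. Up to an error of this order, $\chi$ is therefore a constant of modulus at most $A_2\nu_\gamma b^\gamma/g_0$. Using (5), (14) and $n^{-\beta}=o(\sqrt\Psi)$, we get $|\theta-\rho|\le z+o(\sqrt\Psi)$.

The first term of $V$ is at most $v_1\{1+o(1)\}$, and the second is $\rho^2\lambda Q(\lambda)/\{g(0)nb\}$. The factor $\lambda Q(\lambda)$ is bounded and tends to $\|L\|^2$ as $\lambda\to\infty$. Along subsequences with $b/h\to\infty$, the second term is thus $v_2\{1+o(1)\}$.

Along subsequences with $b/h$ bounded, we have $h=h_*$ eventually, because $nb\to\infty$. Then $z_2=o(z_1)$, and by (18) the second term is $O(v_2)=o(\Psi)$. In both cases the maximum risk is at most $\Psi\{1+o(1)\}$.

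*A one-dimensional subfamily.* Let $f_*$ and $g_*$ be the uniform densities centered at $0$ with heights $\rho_0g_0$ and $g_0$. Put

$$\varphi_1(x)=\frac{A_1h_*^\beta}{\rho_0}\phi_\beta\left(\frac{g_0x}{h_*}\right),\qquad \varphi_2(x)=\frac{A_2b_*^\gamma}{g_0}\phi_\gamma\left(\frac x{b_*}\right)\quad(\gamma>\beta).$$

With $p=n/(n+\rho_0m)$, define

$$(s_X,s_Y)=\begin{cases}(\varphi_1,\,-\varphi_2),&\gamma>\beta,\\ (p\varphi_1,\,-(1-p)\varphi_1),&\gamma<\beta.\end{cases}$$

Let $\tilde s_X=s_X-\int s_Xf_*$ and $\tilde s_Y=s_Y-\int s_Yg_*$. Fix $t_0<1$, and for $|t|\le t_0$ set

$$f_t=f_*(1+t\tilde s_X),\qquad g_t=g_*(1+t\tilde s_Y).$$

By (17) and (18),

$$\frac{f_t(0)}{g_t(0)}=\rho_0+td+o(d),\qquad J:=m\int s_X^2f_*+n\int s_Y^2g_*=\frac{2\beta z_1+2\gamma z_2}z,\qquad \frac{d^2}{1+J}=\Psi.\tag{19}$$

We show that these pairs eventually belong to $\mathcal P$. Only (5) needs an argument, and we verify it on $[-2a_0,2a_0]$.

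By (6), $|\phi_\alpha-P|\le|v|^\alpha$. Truncating $P$ shows that, for $0<\alpha'<\alpha$, the function $\phi_\alpha$ is also within $C|v|^{\alpha'}$ of a polynomial of degree less than $\alpha'$. The first fact gives the condition on $g_t$ when $\gamma>\beta$. The second gives it, with constant $O(h_*^{\beta-\gamma})$, when $\gamma<\beta$.

For the condition on the ratio, call a sequence of functions *small* if it tends to zero uniformly and equals $P+O(|x|^\beta)$, where $P$ is a polynomial of degree less than $\beta$ with coefficients tending to zero. Call it *negligible* if the remainder is $o(1)|x|^\beta$ uniformly. By the same two facts, $\varphi_1$ is small and $\varphi_2$ is negligible.

Let $\Theta$ be a smooth function of two variables which vanishes at the origin together with its gradient. Then $\Theta$ maps pairs of small sequences to negligible ones. Indeed, replacing the arguments by their polynomial parts costs $o(1)|x|^\beta$, and all derivatives of the resulting function tend to zero.

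Apply this to $\Theta(y,y')=(1+y)/(1+y')-1-y+y'$. It shows that $f_t/g_t-\rho_0(1+t\varphi_1)$ is negligible. Hence

$$|f_t/g_t-\widetilde P(x)|\le\{t_0+o(1)\}A_1|g_0x|^\beta,$$

where $\widetilde P-\rho_0$ is a polynomial with coefficients tending to zero.

It remains to pass from $x$ to $u=G_t(x)-G_t(0)$. Since $g_t/g_0-1$ is small, $u=g_0x\{1+o(1)\}$ and $u=\Pi(x)+O(|x|^{\beta+1})$. Here $\Pi(0)=0$, and $\Pi(x)-g_0x$ is a polynomial with coefficients tending to zero. As $\widetilde P'\to0$,

$$\widetilde P(x)=\widetilde P(\Pi^{-1}(u))+o(1)|u|^\beta.$$

All derivatives of $\widetilde P\circ\Pi^{-1}$ of positive order tend to zero uniformly. Taylor's formula now gives the first condition of (5), because $t_0<1$.

*Part (iii).* The quantity $J$ lies between positive constants, so we may assume that it converges. We denote the limit by $J$ as well. The functions $\tilde s_X,\tilde s_Y$ tend to zero uniformly, and centering changes the second moments in (19) by $o(1)$. Hence the log likelihood ratio of $t$ against $0$ is $t\Lambda-t^2J/2+o_P(1)$, where under $t=0$

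$$\Lambda=\sum_i\tilde s_X(X_i)+\sum_j\tilde s_Y(Y_j)\xrightarrow{L}N(0,J).$$

The experiments therefore converge to that of one observation from $N(t,1/J)$, $|t|\le t_0$. By the asymptotic minimax theorem (Le Cam (1986)), the lower limit of the minimax risk divided by $d^2$ is at least the minimax quadratic risk in this normal problem.

Donoho et al. (1990) showed that the minimax risk for a bounded normal mean is at least $4/5$ of the minimax linear risk, which here is $t_0^2/(1+t_0^2J)$. Letting $t_0\to1$ and using (19) proves (iii).

*Part (ii).* It suffices to consider subsequences on which the maximum risk is $O(d^2)$. Theorem 2.3(i) at $t=0$ then gives $\sigma=O(d)$ and $\theta-\rho_0=O(d)$. By (11) and the Lindeberg theorem, $((\widehat\rho-\rho_0)/d,\Lambda)$ has a possibly degenerate normal limit along a further subsequence.

By Le Cam's third lemma, the limit of the first component under $t$ is $N(c'+c''t,s^2)$. Here $c''$ is the limiting covariance, so $(c'')^2\le s^2J$. Apply Fatou's lemma at $t=\pm t_0$. The lower limit of the maximum risk divided by $d^2$ is then at least

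$$t_0^2(1-c'')^2+\frac{(c'')^2}J\ge\frac{t_0^2}{1+t_0^2J}.$$

Letting $t_0\to1$ proves the first claim of (ii). With the upper bound, it also proves (i).

For $b=0$, take the subfamily built for the case $\gamma<\beta$. Transform both samples by $G_*^{-1}\circ G_t$, extended as the identity outside the support of $g_*$. This increasing map fixes $0$ by symmetry. It changes neither $\widehat\rho$ nor the ratio as a function of $u$, and it turns $g_t$ into $g_*$. The transformed pairs thus lie in $\mathcal P$ for every $\gamma$, and the preceding argument gives the bound $\Psi_0\{1+o(1)\}$. ∎
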